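# Multisecant Quasi-Newton Methods on Quadratics: The Optimal Rate by a Change of Signs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Scieur, Liu, Pumir and Boumal showed that full-memory multisecant quasi-Newton methods with unit steps minimize a strongly convex quadratic on $\mathbb R^d$ in $d+1$ iterations, at the rate of conjugate gradients. Their proof passes through Krylov subspaces and quotes the Chebyshev bound. We give an elementary proof that uses neither. The shortest vectors in the successive affine hulls of the gradients are conjugate, so changing their signs in a linear combination preserves its energy. Pythagoras' theorem then gives the rate, with the exact classical constant.

## 1 Introduction

We study the minimization of
$$f(x)=\tfrac12(x-x_\star)^TQ(x-x_\star),\qquad x\in\mathbb R^d,\quad Q\succ0,$$
by a quasi-Newton iteration without line search,
$$x_{k+1}=x_k-H_k\nabla f(x_k).\tag{1}$$
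A *multisecant* method with full memory requires $H_k$ to reproduce every step taken so far:
$$H_k\big(\nabla f(x_i)-\nabla f(x_{i-1})\big)=x_i-x_{i-1},\qquad i=1,\dots,k.\tag{2}$$

The main convergence result of Scieur et al. [2021, Theorem 1] applies to all such methods whose steps lie in a preconditioned span of the gradients. It states that they terminate after $d+1$ steps and converge as fast as conjugate gradients until then. This paper derives that result from two orthogonality relations.

### 1.1 Notation

We write $g_k=\nabla f(x_k)$. The matrices $\Delta X_k$ and $\Delta G_k=Q\Delta X_k$ have columns $x_i-x_{i-1}$ and $g_i-g_{i-1}$, for $1\le i\le k$. The Euclidean norm and its operator norm are denoted by $\|\cdot\|$, and the Frobenius norm by $\|\cdot\|_F$.

### 1.2 Related work

#### 1.2.1 Multisecant methods

Termination in $d+1$ steps for methods that keep all their secant equations goes back at least to Barnes [1965] and Gay and Schnabel [1978]. Fang and Saad [2009] relate multisecant updates to Anderson acceleration, which Walker and Ni [2011] relate to GMRES.

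The closest proofs are those of Scieur [2019, Section 4] and Scieur et al. [2021, Appendix E]. They first show that (1) gives the same point from any affine combination of past iterates. An induction then places the iterates in a Krylov subspace, and the affine combinations are identified with polynomials in the preconditioned Hessian. The conclusion comes from the standard Krylov estimates, which rest on diagonalization, Chebyshev polynomials and an annihilating polynomial. We keep the first observation and replace the polynomial argument.

#### 1.2.2 Conjugate gradients without polynomials

Karimi and Vavasis [2017] analyze conjugate gradients with a potential that bounds the squared error. It contracts by $1-\sqrt\kappa$ per step, where $\kappa$ is the inverse condition number. The theorem considered here needs the smaller factor $\big(\frac{1-\sqrt\kappa}{1+\sqrt\kappa}\big)^2$. Other polynomial-free proofs of acceleration appear in Diakonikolas and Orecchia [2019] and Chewi [2026, Theorem 5.4].

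Our auxiliary vectors are the minimal residuals of Stiefel [1955]. Their conjugacy and the bound we obtain for them are classical. Testing a quadratic inequality against exponential weights is a familiar way to prove decay [Combes and Thomas, 1973; Agmon, 1982]. We know of no earlier derivation of the bound by the change of signs used here.

### 1.3 Contributions

The existing proofs suggest the following question.

> *Does the optimal rate follow directly from orthogonality, without polynomial approximation?*

We show that it does.

- We prove the convergence theorem, with an explicit constant, from a dimension count and Pythagoras' theorem. The proof has no induction and quotes no convergence estimate.
- We show that the rank assumption made in the appendix of Scieur et al. cannot be dropped, and that it is automatic for invertible updates.
- As a complement, we give a short derivation of their second theorem, the formula for the symmetric multisecant update, and correct the formula for its inverse.

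**Organization of the paper.** Section 2 states the convergence theorem, and Appendix A contains its entire proof. Appendix B examines the assumptions and constants. Section 3 and Appendix C treat the symmetric update and are independent of the rest.

## 2 Convergence on Quadratics

### 2.1 Setting

We use the assumptions of Scieur et al.

- **(A1) Exact secants.** Equations (2) hold for every $k$.
- **(A2) Preconditioned first-order method.** There is a symmetric $\tilde H\succ0$ such that $x_{k+1}\in x_0+\tilde H\operatorname{span}\{g_0,\dots,g_k\}$ for every $k$.
- **(A3) Full rank.** $\Delta X_k$ has full column rank whenever $k\le d$ and $x_k\ne x_\star$.

The first two appear in their Theorem 1. The third is the standing rank assumption of their Appendix E.1, required here only before termination.

Let $0<\mu<L$ be such that $[\mu,L]$ contains the eigenvalues of $\tilde HQ$, that is, $\mu I\preceq\tilde H^{1/2}Q\tilde H^{1/2}\preceq LI$. Set
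$$\kappa=\frac\mu L,\qquad \rho=\frac{1-\sqrt\kappa}{1+\sqrt\kappa},\qquad \gamma=\big(\|\tilde H\|\,\|\tilde H^{-1}\|\big)^{1/2}.$$

### 2.2 Rate of convergence

**Theorem 1.** *Under (A1)–(A3), the iterates (1) satisfy $x_k=x_\star$ for all $k\ge d+1$. For every $k\ge0$,*
$$\|g_{k+1}\|\le\gamma\,\|I-QH_k\|\,\frac{2\rho^k}{1+\rho^{2k}}\,\|g_0\|,\tag{3}$$
$$\|x_{k+1}-x_\star\|\le\gamma\,\|I-H_kQ\|\,\frac{2\rho^k}{1+\rho^{2k}}\,\|x_0-x_\star\|.\tag{4}$$
*If $\tilde HQ$ is symmetric, $\gamma$ can be replaced by $1$.*

The proof is in Appendix A. Bounds (3) and (4) extend to $\mu=L$ by letting $\mu\uparrow L$.

For $1\le k\le d$, inequality (3) gives
$$\|\nabla f(x_k)\|\le C\Big(\frac{1-\sqrt\kappa}{1+\sqrt\kappa}\Big)^k\|\nabla f(x_0)\|,\qquad C=\frac{2\gamma}{\rho}\max_{j<d}\|I-QH_j\|.$$
This is Theorem 1 of Scieur et al., with an explicit constant in place of their $\mathcal O(\cdot)$. Inequality (4) is the distance version of their Appendix E.5, which also contains the factor $\|I-H_kQ\|$. Its index and numerical constant are corrected here (see Appendix B.3).

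The square root in the rate has a simple origin. Changing signs exchanges the sums $a_{j+1}+a_j$ of a sequence of weights with the differences $a_{j+1}-a_j$, and alters lengths by a factor of at most $1/\sqrt\kappa$. Sums and differences balance when
$$a_{j+1}-a_j=\sqrt\kappa\,(a_{j+1}+a_j),$$
which means $a_j=\rho\,a_{j+1}$.

### 2.3 Scope of the assumptions

Theorem 1 does not depend on how $H_k$ is chosen. In the framework of Scieur et al., $H_k$ minimizes a fixed strictly convex regularizer $\mathcal R:\mathbb R^{d\times d}\to\mathbb R$ over the matrices in a convex set $\mathcal C$ that satisfy (2). The unconstrained minimizer of $\mathcal R$ is a reference matrix $H_{\rm ref}$.

**Proposition 1.**

1. *If every $H_k$ is invertible, then (A1) implies (A3).*
2. *Without (A3), the method can stall forever, even with $\mathcal R(H)=\|H-H_{\rm ref}\|_F^2$ and $H_{\rm ref}\succ0$.*
3. *In the framework above, suppose $Q^{-1}\in\mathcal C$, as holds for unconstrained and for symmetric updates. Then $C$ is bounded independently of $x_0$.*

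The proof is in Appendix B.

## 3 The Symmetric Multisecant Update

Let $A,D\in\mathbb R^{d\times m}$ with $m\le d$, let $Z_{\rm ref}$ be symmetric, and let $\lambda>0$. The symmetric update of Scieur et al. is
$$Z_\star=\operatorname*{argmin}_{Z=Z^T}\ \|ZA-D\|_F^2+\tfrac\lambda2\|Z-Z_{\rm ref}\|_F^2.\tag{5}$$

**Explicit formula.** Take a thin singular value decomposition $A^T=U\Sigma V_1^T$ with $\Sigma=\operatorname{diag}(\sigma_1,\dots,\sigma_m)$. Complete $V_1$ to an orthogonal matrix $V=[V_1\ V_2]$, and put
$$P=V_1V_1^T,\qquad (c_{ij})=V^T(AD^T+DA^T+\lambda Z_{\rm ref})V,$$
$$Z_1=\Big(\frac{c_{ij}}{\sigma_i^2+\sigma_j^2+\lambda}\Big)_{i,j\le m},\qquad Z_2=(\Sigma^2+\lambda I)^{-1}V_1^T(AD^T+\lambda Z_{\rm ref})(I-P).$$

**Theorem 2.** *The solution of (5) is*
$$Z_\star=V_1Z_1V_1^T+V_1Z_2+Z_2^TV_1^T+(I-P)Z_{\rm ref}(I-P).\tag{6}$$
*Suppose $V_2^TZ_{\rm ref}V_2$ is invertible, and let*
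$$N=V_2(V_2^TZ_{\rm ref}V_2)^{-1}V_2^T,\qquad E=V_1-NZ_2^T,\qquad T=Z_1-Z_2NZ_2^T.$$
*If $T$ is invertible, then $Z_\star^{-1}=ET^{-1}E^T+N$.*

Formula (6) is that of Scieur et al. [2021, Theorem 2]. Their inverse has $(I-P)Z_{\rm ref}^{-1}(I-P)$ in place of $N$. The two agree when $Z_{\rm ref}$ commutes with $P$, for instance when it is a nonzero multiple of $I$, but not in general.

Appendix C gives the proof and a counterexample. Like the original, the proof uses the entrywise method of Higham [1988]. It treats all entries at once, instead of solving three block problems.

## 4 Discussion

The proof of Theorem 1 uses the secant equations once, to start the step from any point of an affine hull. It uses the conditioning once, to compare two vectors of equal energy. Nothing is lost against the polynomial argument, since $2\rho^k/(1+\rho^{2k})$ is exactly the Chebyshev constant. The preconditioner enters only through an inner product, so the symmetry of $\tilde HQ$ assumed in the original proof is unnecessary.

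Like the original theorem, the argument requires full memory and exact secant equations. It gives no rate for limited memory or for the update (5) with $\lambda>0$.

## Appendix A. Proof of Theorem 1

### A.1 Finite termination

Let $S_j=\operatorname{range}\Delta G_j$, with $S_0=\{0\}$, so that $g_0+S_j$ is the affine hull of $g_0,\dots,g_j$. By (1), $g_{k+1}=(I-QH_k)g_k$. By (A1), $I-QH_k$ vanishes on $S_k$. Hence
$$g_{k+1}=(I-QH_k)\,r\qquad\text{for every } r\in g_0+S_k.\tag{7}$$

An iteration that reaches $x_\star$ stays there. If $x_d\neq x_\star$, then $S_d=\mathbb R^d$ by (A3), and $r=0$ in (7) gives $g_{d+1}=0$. This proves termination.

For the rate, we may therefore assume $x_k\ne x_\star$. Then $k\le d$, and $\dim S_j=j$ for all $j\le k$.

### A.2 Two orthogonality relations

Use the inner product $\langle u,v\rangle=u^T\tilde Hv$, with norm $|\cdot|$, and let $M=Q\tilde H$. The form $\langle Mu,v\rangle=u^T\tilde HQ\tilde Hv$ is symmetric, and
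$$\mu|v|^2\le\langle Mv,v\rangle\le L|v|^2.$$
For $j\le k$, let $r_j$ be the shortest vector of $g_0+S_j$. Thus $r_0=g_0$ and $r_j\perp S_j$.

By (A2), $S_j\subseteq M\operatorname{span}\{g_0,\dots,g_{j-1}\}$, and equality holds because $\dim S_j=j$. So $Mr_i\in S_j$ for $i<j$, which gives
$$\langle Mr_i,r_j\rangle=0\qquad(i\ne j).\tag{8}$$

Put $u_j=r_j-r_{j+1}$ for $j<k$, and $u_k=r_k$. For $i<j$ we have $u_i\in S_j$ and $u_j\perp S_j$, which gives
$$\langle u_i,u_j\rangle=0\qquad(i\ne j).\tag{9}$$

### A.3 The change of signs

For real weights $a_1,\dots,a_{k+1}$, with $a_{-1}=a_0=0$, consider
$$p=\sum_{j=0}^k(a_{j+1}+a_j)\,u_j,\qquad q=\sum_{j=0}^k(-1)^j(a_{j+1}-a_j)\,u_j.$$
After expanding the $u_j$, the coefficient of $r_j$ is $a_{j+1}-a_{j-1}$ in $p$, and $(-1)^j(a_{j+1}-a_{j-1})$ in $q$. By (8),
$$\mu|p|^2\le\langle Mp,p\rangle=\langle Mq,q\rangle\le L|q|^2.$$
Expand $|p|^2$ and $|q|^2$ using (9). Since $\rho+\rho^{-1}=2(1+\kappa)/(1-\kappa)$, we obtain
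$$0\le\frac{|q|^2-\kappa|p|^2}{1-\kappa}=\sum_{j=0}^k(a_{j+1}-\rho a_j)(a_{j+1}-\rho^{-1}a_j)\,|u_j|^2.\tag{10}$$

Choose $a_j=\rho^{-j}-\rho^j$ for $0\le j\le k$. Choose $a_{k+1}=\frac12(\rho+\rho^{-1})a_k$, which minimizes the last term. With $\delta=\rho^{-1}-\rho$, the two factors in (10) are $\delta\rho^{-j}$ and $\delta\rho^j$ for $j<k$, and $\pm\delta a_k/2$ for $j=k$. Dividing by $\delta^2$ gives
$$\tfrac14a_k^2\,|r_k|^2\le\sum_{j<k}|u_j|^2=|r_0|^2-|r_k|^2,$$
where the equality is (9) applied to $r_0=u_0+\dots+u_k$. As $4+a_k^2=(\rho^{-k}+\rho^k)^2$, this says
$$|r_k|\le\frac{2\rho^k}{1+\rho^{2k}}\,|g_0|.$$
Returning to the Euclidean norm costs a factor $\gamma$. Taking $r=r_k$ in (7) proves (3).

For (4), run the same argument with $x_j-x_\star$, $\Delta X_j$ and $H_kQ$ in place of $g_j$, $\Delta G_j$ and $QH_k$. Take $M=\tilde HQ$ and $\langle u,v\rangle=u^T\tilde H^{-1}v$, so that $\langle Mu,v\rangle=u^TQv$.

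If $\tilde HQ$ is symmetric, the Euclidean inner product works in both cases and the factor $\gamma$ disappears. ∎

## Appendix B. Assumptions and Constants

### B.1 The rank assumption

*Proof of Proposition 1(1).* If $\Delta X_k$ is rank deficient, then $g_{j+1}\in g_0+S_j$ for some $j<k$. Identity (7) uses only (1) and (A1). Applied at step $j$ with $r=g_{j+1}$, it gives $QH_jg_{j+1}=0$. Hence $x_{j+1}=x_\star$, and so $x_k=x_\star$. ∎

*Proof of Proposition 1(2).* Take $x_\star=0$ and
$$Q=\begin{pmatrix}1&1\\1&2\end{pmatrix},\qquad H_0=H_{\rm ref}=\begin{pmatrix}1&-1\\-1&2\end{pmatrix},\qquad x_0=\begin{pmatrix}2\\-1\end{pmatrix}.$$
Then $g_0=(1,0)^T$, $x_1=(1,0)^T$ and $g_1=(1,1)^T$. The secant equation fixes the second column of $H_1$ to be $(-1,1)^T$. With or without a symmetry constraint, the closest such matrix to $H_{\rm ref}$ is
$$H_1=\begin{pmatrix}1&-1\\-1&1\end{pmatrix}.$$
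Since $H_1g_1=0$, the next step is zero and adds no constraint. Thus $H_k=H_1$ and $x_k=x_1\ne x_\star$ for all $k\ge1$, although (A1) holds and (A2) holds with $\tilde H=H_{\rm ref}$. ∎

### B.2 A uniform constant

*Proof of Proposition 1(3).* The matrix $Q^{-1}$ satisfies every secant equation, so $\mathcal R(H_k)\le\mathcal R(Q^{-1})$. On the unit sphere around $H_{\rm ref}$, the function $\mathcal R$ exceeds its minimum by at least some $\varepsilon>0$. By convexity it grows at least linearly outside that sphere. All the $H_k$ therefore lie in a bounded set that depends only on $\mathcal R$ and $Q$. ∎

### B.3 A case of equality

Take $Q=\operatorname{diag}(1,4)$, $\tilde H=H_0=I$ and $x_0-x_\star=(2,1)^T$, so that $\rho=1/3$. Let $H_1\neq Q^{-1}$ be any invertible matrix satisfying the secant equation.

In the proof of (4), the space $S_1$ is spanned by $(2,4)^T$, and $\|r_1\|=\frac35\|x_0-x_\star\|$. The matrix $I-H_1Q$ vanishes on $S_1$, and $r_1$ spans $S_1^\perp$. Hence
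$$\|x_2-x_\star\|=\tfrac35\,\|I-H_1Q\|\,\|x_0-x_\star\|>0.$$

This is equality in (4) for $k=1$. So $2\rho^k/(1+\rho^{2k})$ cannot be replaced by the factor $\rho^k$ printed in Appendix E.5 of Scieur et al. Moreover $H_2=Q^{-1}$ while $x_2\ne x_\star$. The factor $\|I-H_kQ\|$ must therefore be paired with $x_{k+1}$, as it is in their proof, and not with $x_k$.

## Appendix C. Proof of Theorem 2

Set $\sigma_i=0$ for $i>m$, so that $V^TAA^TV=\operatorname{diag}(\sigma_i^2)$. For symmetric $Z$, write $(z_{ij})=V^TZV$. Up to an additive constant, the objective in (5) is
$$\sum_{i,j=1}^d\Big(\tfrac12(\sigma_i^2+\sigma_j^2+\lambda)\,z_{ij}^2-c_{ij}z_{ij}\Big).$$
Each term has the unique minimizer $z_{ij}=c_{ij}/(\sigma_i^2+\sigma_j^2+\lambda)$, and these values form a symmetric matrix. Since $V_2^TA=0$, its upper left, upper right and lower right blocks are $Z_1$, $Z_2V_2$ and $V_2^TZ_{\rm ref}V_2$. This is (6).

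Using $Z_2V_1=0$ and $V_1^TN=0$ in (6), we find
$$Z_\star N=V_1Z_2N+I-P=I-V_1E^T,$$
$$Z_\star E=V_1Z_1+Z_2^T-Z_\star NZ_2^T=V_1T.$$
Therefore $Z_\star(ET^{-1}E^T+N)=I$. ∎

**The correction is needed.** Take
$$Z_{\rm ref}=\begin{pmatrix}1&1\\1&2\end{pmatrix},\qquad A=V_1=\begin{pmatrix}1\\0\end{pmatrix},\qquad D=Z_{\rm ref}A.$$
Then $Z_\star=Z_{\rm ref}$ is invertible, $Z_1=1$ and $Z_2=(0,1)$. The formula printed by Scieur et al. would invert $Z_1-Z_2Z_{\rm ref}^{-1}Z_2^T=0$, whereas $T=1/2$.
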